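\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\bP}{\bar{\mathbb{P}}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pu}{\overline{\pi}}
\newcommand{\pl}{\underline{\pi}}
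\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\Leb}{Leb}

\title{Optimal Purchase of Inside Information under Position Limits\\ and Logit Jump Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor in a semimartingale market, with positions confined to a polytope, may buy any information about the future and pays in proportion to its code length. We solve the joint choice of the enlarged filtration and of the strategy, for every liability and every concave nondecreasing utility that is bounded above. The problem has the same value as a long-only portfolio problem without inside information, and the optimum is attained by one real number disclosed at time zero. The optimal net wealth is also a limit of purchases whose look-ahead tends to zero. If prices have no continuous martingale part, their gains converge in law to those of a jump signal strategy of Bank--K\"orber type with a logit signal; otherwise an explicit Gaussian term is added. Conversely, for one asset, exponential utility and a bounded liability, every optimal investor follows this logit rule at every jump, under the marginal utility measure. For exponential utility in a Brownian--Poisson model with bounded jumps of possibly infinite variation, we describe the solution by a well-posed BSDE. In the same model, without liability, we compute the long-run value of the best message with a given number of bits per unit of time.
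\end{abstract}

\tableofcontents

\section{Introduction}

The advantage of an informed investor is usually measured by fixing her information and comparing two utility maximization problems. In continuous time this goes back to Pikovsky and Karatzas \cite{PK}. For logarithmic utility in complete markets, Amendinger \textit{et al.} \cite{AIS} and Ankirchner \textit{et al.} \cite{ADI} identify the advantage with the Shannon information of the enlarged filtration. Permuter \textit{et al.} \cite{PKW} relate it to directed information in discrete time.

Bank and K\"orber \cite{BK} introduced another kind of advantage. Their investor receives a signal at the instant of a jump and may adjust her position before the price moves. Abbas Turki, Dro and Kharroubi \cite{ADK} treat exponential utility in this model, with position limits, a bounded liability and jumps of finite variation, by means of a Backward Stochastic Differential Equation (BSDE). Several agents are considered in \cite{BS} and several assets in \cite{Dro}. In these works the signal is given, and signals are compared numerically: quality against frequency in \cite{BK}, small jumps against large jumps in \cite{ADK}.

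These comparisons raise a more general question. If information has a price, which information should the investor buy? There is no evident reason to restrict the choice to jump signals. She might prefer to learn the terminal price, the date of a crash or the payoff of her liability.

\vspace{2mm}

We answer this question for an investor whose positions lie in a polytope with vertices $a_1,\dots,a_J$, when the cumulative return $L$ is an arbitrary semimartingale. She chooses an enlargement of the market filtration and pays $c\ell$ out of her wealth, where $\ell$ is a code length for the enlargement and $c>0$ is a unit price. Code lengths are defined by a causal Kraft inequality, and every enlargement with finite directed information has one.

Our main result, Theorem \ref{thm:main}, holds for any liability and any concave nondecreasing utility that is bounded above. It reduces the optimization over filtrations, codes and strategies to the choice of an ordinary long-only portfolio in the fictitious assets $\exp(a_j\cdot L/c)$. The optimal net wealth is $c$ times the logarithm of the value of this portfolio. The optimum is attained by an initial enlargement with a single real random variable.

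Jump signals then appear in the solution, although they are absent from the problem. The optimal net wealth is a limit of purchases with vanishing look-ahead (Theorem \ref{thm:signal}). In the limit, a jump $x$ comes with the recommendation $a_j$ with probability proportional to $q^j_t\exp(a_j\cdot x/c)$, where $q_t$ is the vector of optimal portfolio weights. If $L$ has no continuous martingale part, this signal accounts for the whole gain. Otherwise there is an additional Gaussian term. For one asset, exponential utility and a bounded liability we prove a converse: whatever an optimal investor has bought, her position at each jump obeys this rule under the marginal utility measure (Theorem \ref{thm:converse}).

We next return to exponential utility and to the Brownian--Poisson market of \cite{ADK}, with bounded jumps that may now have infinite variation. The value and the optimal signal are given by a BSDE with a unique solution (Theorem \ref{thm:bsde}). Binary prefix codes achieve the optimal certainty equivalent up to $O(c\log(1/c))$ as $c\to0$ (Theorem \ref{thm:code}). The solution also settles a problem in which no price appears. Without liability, the best message with at most $e^{RT}$ values has certainty equivalent
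\[
T\,\inf_{c>0}\{v(c)+cR\}+o(T),\qquad T\to\infty,
\]
where $v(c)$ is the maximum of an explicit function of one real variable (Theorem \ref{thm:rate}).

\vspace{2mm}

The closest earlier work is in the theory of rational inattention initiated by Sims \cite{Sims}, where expected mutual information is subtracted from expected utility. The logit rule is due to Mat\v{e}jka and McKay \cite{MM} in one period. Steiner \textit{et al.} \cite{SSM} extend it to discrete time and reduce the problem to the control of a default choice rule. The logarithm of a mixture of exponential payoffs is used as a fictitious action by M\"uller-Itten \textit{et al.} \cite{MAS}, and Robson \textit{et al.} \cite{RSS} observe that rational inattention is equivalent to growth-optimal investment. On a fixed time grid our argument rests on the same algebra. What we add is the solution for a risk-averse investor who pays the realized length, over all enlargements of a semimartingale market, together with exact attainment and the link with jump signals. Other recent problems of information choice are studied in \cite{VX} for the Kyle model and in \cite{GZ} for controlled $\sigma$-fields.

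Several tools are borrowed. The gain from information turns out to be an excess growth rate in the sense of Fernholz \cite{Fernholz}, whose information-theoretic properties are studied by Campbell and Wong \cite{CW}. In discrete time, portfolios are written as mixtures of switching strategies by Singer \cite{Singer}. Our construction of such a mixture for semimartingales adapts the posterior matching idea of Horstein \cite{Horstein} and Shayevitz and Feder \cite{SF}. Lemma \ref{lem:book} is a variant of the random coding argument of Li and El Gamal \cite{LE}. Theorem \ref{thm:rate} is a rate-distortion theorem; its discrete-time relatives are due to Erkip and Cover \cite{EC} and Weissman and Merhav \cite{WM}.

\vspace{2mm}

Section \ref{sec:model} describes the market and Section \ref{sec:purchase} defines purchases of information. The reduction is proved in Section \ref{sec:max}, and its relation to jump signals in Section \ref{sec:signal}. Section \ref{sec:bsde} contains the BSDE and Section \ref{sec:finite} treats finite messages. Section \ref{sec:example} revisits the example of \cite{ADK}. The appendix relates code lengths to directed information.

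\section{Market model}\label{sec:model}

\subsection{Probabilistic setting}

We fix $T>0$ and a probability space $(\Omega,\Fc_T,\PP)$ with a filtration $\F=(\Fc_t)_{t\in[0,T]}$ satisfying the usual conditions. An \emph{enlargement} consists of a complete probability space $(\bar\Omega,\bar{\mathcal A},\bP)$, a measure-preserving map from it to $(\Omega,\Fc_T,\PP)$, and a filtration $\GG=(\Gc_t)_{t\in[0,T]}$ that satisfies the usual conditions and contains $\F$. Objects on $\Omega$ are identified with their lifts to $\bar\Omega$, and $\bE$ is the expectation under $\bP$. The larger space allows for noisy information.

A \emph{message sequence} of $\GG$ consists of deterministic dates $0=t_0<\dots<t_n=T$ and a vector $M=(M_0,\dots,M_{n-1})$, where $M_k$ is $\Gc_{t_k}$-measurable and takes finitely many values. If these values are vectors, the process $\sum_kM_k\one_{(t_k,t_{k+1}]}$ is called \emph{elementary}.

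\subsection{The financial market}

The interest rate is zero. The cumulative returns of $d$ risky assets form an $\F$-semimartingale $L$ with $L_0=0$. The amounts invested must belong to
\[
C=\operatorname{conv}\{a_1,\dots,a_J\}\subset\R^d .
\]
By the \emph{one-asset case} we mean $d=1$, $J=2$, $a_1=\pu>0$ and $a_2=-\pl<0$. We then write $D=\pu+\pl$. The gain of a bounded predictable process $\pi$, in any filtration for which $L$ is a semimartingale, is
\[
X^\pi_t=\int_0^t\pi_s\cdot dL_s .
\]
It is unchanged when we pass to a larger such filtration or to an equivalent probability.

In such a filtration, write $L=L'+L''$ with $L'$ a locally square integrable martingale and $L''$ of finite variation, and put $A=\tr\langle L'\rangle+\int|dL''|+\tr[L]$. We call
\[
\mm(B)=\E\Big[\frac1{1+A_T}\int_0^T\one_B\,dA\Big]
\]
a \emph{control measure}. It is a finite measure on the predictable subsets of $\Omega\times(0,T]$. If uniformly bounded predictable processes $\pi^n$ tend to $0$ in $\mm$-measure, then $\int_0^T|\pi^n|\,dA\to0$ in probability, and $X_T^{\pi^n}\to0$ in probability by Lenglart's inequality. Elementary processes are dense in $L^2(\mm)$. By projection, a predictable process with values in a compact convex set is a limit in $L^2(\mm)$ of elementary processes with values in that set.

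\section{Purchased information and related wealth}\label{sec:purchase}

\subsection{The length of an enlargement}

Lengths are measured in nats, so one binary digit has length $\log2$. The word lengths $l(m)$ of a prefix code satisfy Kraft's inequality $\sum_me^{-l(m)}\le1$. When messages arrive over time, the code may depend on what is public at each date. This leads to the following definition.

Given a message sequence, a \emph{causal kernel} is a family of nonnegative random variables $K(m)$, indexed by the vectors $m=(m_0,\dots,m_{n-1})$ of possible values, such that $\sum_mK(m)=1$ and
\[
K_k(m_0,\dots,m_k):=\sum_{m_{k+1},\dots,m_{n-1}}K(m)\quad\text{is $\Fc_{t_k}$-measurable for each }k.
\]

\begin{Definition}
A real random variable $\ell$ on $\bar\Omega$ is a \emph{length} of $\GG$ if, for every message sequence $M$ of $\GG$, there is a causal kernel $K$ such that
\begin{equation}\label{eq:kraft}
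\bE\big[e^{-\ell}\one_{\{M=m\}}\,\big|\,\Fc_T\big]\le K(m)\qquad\text{for all }m.
\end{equation}
\end{Definition}

Proposition \ref{prop:shannon} shows that every enlargement with finite directed information has a length, and that the smallest expected length equals this information. In examples, lengths are obtained by comparison with a probability under which the messages say nothing about the future.

\begin{Lemma}\label{lem:null}
Let $\bar\Omega=\Omega\times E$ for a measurable space $E$, and let $\GG^0\supset\F$ be a filtration on $\bar\Omega$. Let $\bP$ and $\Q$ be probabilities with first marginal $\PP$. Suppose that $\Q(B\,|\,\Fc_T)$ is $\Fc_t$-measurable for all $t$ and all $B\in\Gc^0_t$. If $e^{-\ell}\cdot\bP\le\Q$, then $\ell$ is a length of the usual $\bP$-augmentation of $\GG^0$.
\end{Lemma}

\begin{proof}
Since $\F$ is right-continuous, the assumption extends to $B\in\Gc^0_{t+}$. After a change on a $\bP$-null set, each message $M_k$ is $\Gc^0_{t_k+}$-measurable. Then $K(m)=\Q(M=m\,|\,\Fc_T)$ is a causal kernel and satisfies \eqref{eq:kraft}.
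\end{proof}

Taking for $\Q$ a product measure gives the following lengths for a signal disclosed at time zero.
\begin{itemize}
\item A message with $\bar m$ possible values has the length $\log\bar m$.
\item A word of a binary prefix code has the length $\log 2$ times its number of digits.
\item If the conditional law of the signal given $\Fc_T$ has a density with respect to a fixed probability, the logarithm of this density at the observed signal is a length.
\end{itemize}
The last length is an idealization and may be negative on some event. Theorem \ref{thm:code} bounds the effect of this idealization in the Brownian--Poisson model.

\subsection{Net wealth}

A \emph{purchase} is a triple $(\GG,\ell,\pi)$, where $\GG$ is an enlargement, $\ell$ is a length of $\GG$, and $\pi$ is a $\GG$-predictable process with values in $C$. Proposition \ref{prop:upper} shows that $L$ is then a $\GG$-semimartingale. For a price $c>0$ per nat, the \emph{net wealth} of the purchase is $X_T^\pi-c\ell$.

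\section{Utility maximization over all enlargements}\label{sec:max}

Let $u:\R\to\R$ be concave, nondecreasing and bounded above. Let $F$ be a real $\Fc_T$-measurable liability, in which we absorb the initial capital. We study
\begin{equation}\label{eq:V}
V(c)=\sup_{(\GG,\ell,\pi)}\bE\big[u(X_T^\pi-c\ell-F)\big],
\end{equation}
where the supremum runs over all purchases.

\subsection{Auxiliary portfolios}

Let $\Sx$ be the unit simplex of $\R^J$, with vertices $\delta_1,\dots,\delta_J$, and set $\bar a(q)=\sum_jq^ja_j$ for $q\in\Sx$. We denote by $\Qc$ the set of $\F$-predictable $\Sx$-valued processes. For $\beta\in\R$, let $H^{j,\beta}$ be the stochastic logarithm of $e^{\beta a_j\cdot L}$. Its jumps are greater than $-1$. For $q\in\Qc$ we define the positive process
\[
\Phi^{q,\beta}=\mathcal E\Big(\sum_j\int q^j\,dH^{j,\beta}\Big).
\]
It is the value of the portfolio with weights $q$ in the assets $e^{\beta a_j\cdot L}$. It\^o's formula gives
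\begin{equation}\label{eq:log}
\log\Phi_t^{q,\beta}=\beta X_t^{\bar a(q)}+\frac{\beta^2}2\,\Gamma^q_t+\sum_{s\le t}g_\beta(q_s,\Delta L_s),
\end{equation}
where $[L]^{\mathrm c}$ denotes the continuous part of $[L]$ and
\[
\Gamma^q_t=\sum_j\int_0^tq^j_s\,(a_j-\bar a(q_s))^\top d[L]^{\mathrm c}_s\,(a_j-\bar a(q_s)),
\qquad
g_\beta(q,x)=\log\sum_jq^je^{\beta(a_j-\bar a(q))\cdot x}.
\]
We abbreviate
\[
\Phi^q=\Phi^{q,1/c},\qquad\Xi^q=c\log\Phi^q .
\]
These definitions, and the next lemma, apply in any filtration for which $L$ is a semimartingale.

\begin{Lemma}\label{lem:Phi}
Fix $\beta\in\R$.
\begin{enumerate}
\item[(i)] The map $q\mapsto\log\Phi_T^{q,\beta}$ is concave. We have $\log\Phi_T^{q,\beta}\ge\beta X_T^{\bar a(q)}$, with equality if $q$ takes its values in the vertices of $\Sx$. Moreover $(\Phi_T^{q,\beta})^2\le\Phi_T^{q,2\beta}$.
\item[(ii)] The set $\{\Phi_T^{q,\beta}:q\in\Qc\}$ is convex and bounded in probability.
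\item[(iii)] If $q^n\to q$ in $\mm$-measure, then $\log\Phi_T^{q^n,\beta}\to\log\Phi_T^{q,\beta}$ in probability.
\item[(iv)] Every sequence $(q^n)$ in $\Qc$ has convex combinations $\tilde q^n\in\operatorname{conv}(q^n,q^{n+1},\dots)$ converging in $\mm$-measure to some $q\in\Qc$. Any such limit satisfies $\liminf_n\Phi_T^{q^n,\beta}\le\Phi_T^{q,\beta}$ a.s.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) In \eqref{eq:log}, the first term is affine in $q$. The other terms are concave, nonnegative, and zero at the vertices. Jensen's inequality gives $2g_\beta\le g_{2\beta}$.

(ii) and (iii). A convex combination $\Psi=\sum_iw_i\Phi^{q_i,\beta}$ equals $\Phi^{q,\beta}$ with $q=\sum_iw_i\Phi_-^{q_i,\beta}q_i/\Psi_-$. The function $g_\beta$ is smooth on $\Sx\times\R^d$ and vanishes at $x=0$ together with its gradient in $x$. For $x$ in a bounded set we therefore have
\[
g_\beta(q,x)=O(|x|^2),\qquad |g_\beta(q,x)-g_\beta(q',x)|=O(|q-q'|\,|x|^2).
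\]
The paths of $L$ are bounded. Hence, up to a finite random factor that does not depend on $q$ or $q'$, the last two terms of \eqref{eq:log} are bounded by $\tr[L]_T$, and their variation between $q$ and $q'$ is bounded by $\int_0^T|q-q'|\,d\tr[L]$. The first term is bounded in probability, and continuous for convergence in $\mm$-measure.

(iv) The convex combinations exist by Mazur's lemma in $L^2(\mm)$. By concavity, $\Phi_T^{\tilde q^n,\beta}\ge\inf_{k\ge n}\Phi_T^{q^k,\beta}$, and we conclude by (iii).
\end{proof}

\subsection{An upper bound for every purchase}

\begin{Proposition}\label{prop:upper}
Let $\ell$ be a length of $\GG$. Then $L$ is a $\GG$-semimartingale. For every $\GG$-predictable $\Sx$-valued process $r$, there is $q\in\Qc$ such that
\begin{equation}\label{eq:upper}
\bE\big[e^{-\ell}\,\Phi^r_T\,\big|\,\Fc_T\big]\le\Phi^q_T .
\end{equation}
Let moreover $\tau$ be an $\F$-stopping time with values in $(0,T]\cup\{\infty\}$, and let $\hat L=L+\chi\one_{[\tau,T]}$ with $\chi$ an $\Fc_\tau$-measurable vector. Then the processes $q$ and $\hat q$ associated with $r$ in the markets $L$ and $\hat L$ can be chosen equal on $(0,\tau]$.
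\end{Proposition}

\begin{proof}
\emph{Step 1: elementary processes.} Let $r=\sum_kM_k\one_{(t_k,t_{k+1}]}$, and let $r(m)$ be the deterministic process obtained for $M=m$. In this case \eqref{eq:log} defines $\Phi^r$ path by path, and $\Phi^r=\Phi^{r(m)}$ on $\{M=m\}$. With $K$ as in \eqref{eq:kraft},
\[
\bE\big[e^{-\ell}\Phi^r_T\,\big|\,\Fc_T\big]\le\Psi_T,\qquad\text{where}\quad\Psi=\sum_mK(m)\,\Phi^{r(m)} .
\]
Set
\begin{equation}\label{eq:filter}
q_t=\frac1{\Psi_{t-}}\sum_mK(m)\,\Phi^{r(m)}_{t-}\,r_t(m).
\end{equation}
Up to time $t_{k+1}$, the processes $r(m)$ and $\Phi^{r(m)}$ depend only on $m_0,\dots,m_k$. On $(t_k,t_{k+1}]$ we may thus replace $K$ by the $\Fc_{t_k}$-measurable weights $K_k$ in both sums. It follows that $q\in\Qc$ and $d\Psi=\Psi_-\sum_jq^jdH^{j,1/c}$. Since $\Psi_0=1$, we get $\Psi=\Phi^q$.

\emph{Step 2: the semimartingale property.} Apply Step 1 with the cube $[-1,1]^d$ in place of $C$. An elementary process $\pi$ with values in the cube is of the form $\bar a(r)$ with $r$ elementary. By \eqref{eq:log}, $e^{X_T^\pi/c}\le\Phi^r_T$, so there is $q$ such that
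\[
\bE\big[e^{X_T^\pi/c-\ell}/\Phi^q_T\big]\le1 .
\]
By Markov's inequality and Lemma \ref{lem:Phi}(ii), the variables $X^\pi_T$ are bounded above in probability, uniformly in $\pi$. Replacing $\pi$ by $-\pi$ shows that they are bounded in probability. By the Bichteler--Dellacherie theorem \cite[Theorem VIII.80]{DM}, $L$ is a $\GG$-semimartingale.

\emph{Step 3: general processes.} Approximate $r$ by elementary $\Sx$-valued processes $r^n$, for a control measure of $L$ in $\GG$. By Lemma \ref{lem:Phi}(iii) we may assume that $\Phi^{r^n}_T\to\Phi^r_T$ a.s. Let $q^n$ be given by Step 1, and let $q$ be a limit as in Lemma \ref{lem:Phi}(iv). Fatou's lemma yields
\[
\bE\big[e^{-\ell}\Phi^r_T\,\big|\,\Fc_T\big]\le\liminf_n\Phi^{q^n}_T\le\Phi^q_T .
\]

\emph{Step 4: two markets.} In each filtration, use the sum of control measures for $L$ and $\hat L$. We can then take the same $r^n$ and the same kernels in both markets. By \eqref{eq:filter}, $q^n=\hat q^n$ on $(0,\tau]$. Applying Mazur's lemma to the pairs $(q^n,\hat q^n)$ gives limits that agree almost everywhere on $(0,\tau]$, and we choose versions that agree everywhere on this set.
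\end{proof}

\subsection{Attaining the bound with one number}

We now show that every portfolio is the exact average of a continuum of strategies, each of which holds a single vertex at each time.

\begin{Proposition}\label{prop:pure}
Let $q\in\Qc$. There are $\F$-predictable processes $0=b^0\le b^1\le\dots\le b^J=1$ such that the strategies
\[
\pi_t(\theta)=\sum_ja_j\one_{\{b_t^{j-1}<\theta\le b_t^j\}},\qquad\theta\in(0,1],
\]
satisfy
\begin{equation}\label{eq:mixture}
\int_0^1\exp\big(X_T^{\pi(\theta)}/c\big)\,d\theta=\Phi^q_T\qquad\text{a.s.}
\end{equation}
Consequently there is a purchase with net wealth $\Xi^q_T$ in which $\GG$ is the initial enlargement of $\F$ by a $(0,1]$-valued random variable.
\end{Proposition}

\begin{proof}
Write $\Phi=\Phi^q$ and $H^j=H^{j,1/c}$. On $\bar\Omega=\Omega\times(0,1]$, let $\vartheta$ be the second coordinate, let $\Q=\PP\otimes\Leb$, and let $\GG$ be the usual augmentation of $(\Fc_t\vee\sigma(\vartheta))_t$. Under $\Q$, the process $L$ is a $\GG$-semimartingale with control measure $\mm\otimes\Leb$. The section at $\theta$ of the integral of $\pi(\vartheta)$ is a version of $X^{\pi(\theta)}_T$ for a.e. $\theta$, as one sees by elementary approximation. These are the versions used in \eqref{eq:mixture}.

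\emph{Step 1: a monotone flow.} Put $s^0_t=0$, $s^j_t=\Phi_{t-}(q^1_t+\dots+q^j_t)$ and
\[
\phi^j_t(y)=\big(y\wedge s^j_t-s^{j-1}_t\big)^+ .
\]
These coefficients are predictable, $1$-Lipschitz in $y$, and zero at $y=0$. Hence, by \cite[Chap. XIV]{Jacod}, for each dyadic $\theta\in[0,1]$ there is a unique solution to
\[
\Theta_t(\theta)=\theta+\sum_j\int_0^t\phi^j_s\big(\Theta_{s-}(\theta)\big)\,dH^j_s .
\]
It will be the total wealth of the strategies with label at most $\theta$. By uniqueness, $\Theta(0)=0$ and $\Theta(1)=\Phi$.

For dyadic $\theta<\theta'$, let
\[
h^j=\frac{\phi^j(\Theta_-(\theta'))-\phi^j(\Theta_-(\theta))}{\Theta_-(\theta')-\Theta_-(\theta)},\qquad\text{with }\frac00=0 .
\]
Each $\phi^j$ is nondecreasing and $\sum_j\phi^j(y)=(y\wedge\Phi_-)^+$. Thus $h^j\ge0$, $\sum_jh^j\le1$ and $\sum_jh^j\Delta H^j>-1$. Therefore
\[
\Theta(\theta')-\Theta(\theta)=(\theta'-\theta)\,\mathcal E\Big(\sum_j\int h^jdH^j\Big)
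\]
is positive, and so are its left limits. In particular $0\le\Theta_-(\theta)<\Theta_-(\theta')\le\Phi_-$, which gives $\sum_jh^j=1$. We have proved that
\begin{equation}\label{eq:diff}
h\in\Qc\qquad\text{and}\qquad\Theta(\theta')-\Theta(\theta)=(\theta'-\theta)\,\Phi^h .
\end{equation}

\emph{Step 2: thresholds.} Define the predictable processes
\[
b^j_t=\sup\{\theta\in[0,1]\text{ dyadic}:\ \Theta_{t-}(\theta)\le s^j_t\},\qquad j=0,\dots,J.
\]
Then $0=b^0\le\dots\le b^J=1$. Let $h^{n,i}$ be the process in \eqref{eq:diff} for the dyadic interval $I_{n,i}=((i-1)2^{-n},i2^{-n}]$, and set
\[
r^n=\sum_ih^{n,i}\one_{\{\vartheta\in I_{n,i}\}},\qquad r=\sum_j\delta_j\one_{\{b^{j-1}<\vartheta\le b^j\}} .
\]
Suppose that the closure $[\theta,\theta']$ of $I_{n,i}$ lies in $(b_t^{j-1},b_t^j)$. Then $s_t^{j-1}<\Theta_{t-}(\theta)<\Theta_{t-}(\theta')\le s_t^j$, so $h_t^{n,i}=\delta_j$. For each $(\omega,t)$, at most $2(J+1)$ of the closed intervals contain a threshold. Hence
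\[
\Leb\{\theta:\ r^n_t(\omega,\theta)\ne r_t(\omega,\theta)\}\le2(J+1)2^{-n}.
\]
By Lemma \ref{lem:Phi}(i) and (iii), applied in $\GG$,
\[
\zeta_n:=\Phi_T^{r^n}/\Phi_T\longrightarrow\zeta:=\exp\big(X_T^{\pi(\vartheta)}/c\big)/\Phi_T\qquad\text{in $\Q$-probability.}
\]

\emph{Step 3: no mass is lost.} Summing \eqref{eq:diff} over the intervals $I_{n,i}$ gives $\E_\Q[\zeta_n\,|\,\Fc_T]=1$. By Lemma \ref{lem:Phi}(i),
\[
S_n:=\E_\Q[\zeta_n^2\,|\,\Fc_T]\le\Phi_T^{-2}\;2^{-n}\sum_i\Phi_T^{h^{n,i},2/c}.
\]
By Lemma \ref{lem:Phi}(ii), the sequence $(S_n)$ is bounded in probability. Since
\[
\E_\Q[\zeta_n\one_{\{\zeta_n>y\}}]\le\E[1\wedge(S_n/y)],\qquad y>0,
\]
the sequence $(\zeta_n)$ is uniformly integrable. Thus $\E_\Q[\zeta\,|\,\Fc_T]=1$, which is \eqref{eq:mixture}.

Finally, $\bP=\zeta\cdot\Q$ is equivalent to $\Q$ and has first marginal $\PP$. By Lemma \ref{lem:null}, $\ell=\log\zeta$ is a length of $\GG$. The net wealth of $(\GG,\ell,\pi(\vartheta))$ is $c\log\Phi_T$.
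\end{proof}

\subsection{Solution of the problem}

\begin{Theorem}\label{thm:main}
Let $L$ be a semimartingale, $C$ a polytope, $F$ a real $\Fc_T$-measurable variable, and $u:\R\to\R$ concave, nondecreasing and bounded above. For every $c>0$,
\begin{equation}\label{eq:main}
V(c)=\max_{q\in\Qc}\E\big[u(\Xi^q_T-F)\big].
\end{equation}
The supremum in \eqref{eq:V} is attained by the initial enlargement that Proposition \ref{prop:pure} associates with any maximizer $q^*$.
\end{Theorem}

\begin{proof}
Let $(\GG,\ell,\pi)$ be a purchase. Using barycentric coordinates in a triangulation of $C$, write $\pi=\bar a(r)$ with $r$ a $\GG$-predictable $\Sx$-valued process. Let $q$ satisfy \eqref{eq:upper}. The function $y\mapsto u(c\log y-F)$ is concave and nondecreasing. Lemma \ref{lem:Phi}(i) and Jensen's inequality given $\Fc_T$ yield
\begin{equation}\label{eq:chain}
\bE\big[u(X^\pi_T-c\ell-F)\big]\le\bE\big[u\big(c\log(e^{-\ell}\Phi^r_T)-F\big)\big]\le\E\big[u(\Xi^q_T-F)\big].
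\end{equation}
Conversely, each $\Xi^q_T$ is a net wealth by Proposition \ref{prop:pure}. This proves \eqref{eq:main} with a supremum.

Let $(q^n)$ be a maximizing sequence. The convex combinations of Lemma \ref{lem:Phi}(iv) are again maximizing, by concavity. Their limit is a maximizer by Lemma \ref{lem:Phi}(iii) and Fatou's lemma, since $u$ is bounded above.
\end{proof}

\section{Optimality and jump signals}\label{sec:signal}

For $q\in\Sx$ and $x\in\R^d$, define the logit weights
\[
\Lambda^j_\beta(q,x)=\frac{q^je^{\beta a_j\cdot x}}{\sum_iq^ie^{\beta a_i\cdot x}},\qquad\Lambda=\Lambda_{1/c}.
\]

\subsection{A vanishing look-ahead suffices}

Fix $q\in\Qc$. On an extension of $\Omega$, attach to each jump time $s$ of $L$ a signal $\gamma_s\in\{1,\dots,J\}$. Given $\Fc_T$, the signals are independent and $\gamma_s$ has law $\Lambda(q_s,\Delta L_s)$. The \emph{logit signal strategy} holds $a_{\gamma_s}$ at jump times and $\bar a(q_s)$ at all other times. Following \cite[Section 2.4]{BK}, its gain is that of the predictable position, corrected at the signalled jumps:
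\begin{equation}\label{eq:sgn}
X_T^{\mathrm{sgn}}=X_T^{\bar a(q)}+\lim_{n\to\infty}\sum_{s\le T,\ |\Delta L_s|>1/n}\big(a_{\gamma_s}-\bar a(q_s)\big)\cdot\Delta L_s .
\end{equation}
Given $\Fc_T$, the summands are independent, with mean and variance $O(|\Delta L_s|^2)$. The limit therefore exists a.s., even for jumps of infinite variation.

Because it reacts at the instant of a jump, this strategy is not defined as a purchase. The next theorem obtains it as a limit of purchases.

\begin{Theorem}\label{thm:signal}
Let $q\in\Qc$. There are purchases $(\GG^n,\ell^n,\pi^n)$, built on grids $(t_k)$ with mesh tending to zero, with the following properties.
\begin{enumerate}
\item[(i)] The only private information is a recommendation $M_k\in\{1,\dots,J\}$ received at each date $t_k$. Given $\Fc_T$, the recommendations are independent and the law of $M_k$ is $\Fc_{t_{k+1}}$-measurable.
\item[(ii)] The net wealth equals $\Xi_T^{\check q^n}$ for some $\check q^n\in\Qc$, and converges to $\Xi^q_T$ in probability.
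\item[(iii)] The conditional law of $X^{\pi^n}_T$ given $\Fc_T$ converges weakly, in probability, to that of
\begin{equation}\label{eq:limit}
X_T^{\mathrm{sgn}}+\frac1c\,\Gamma^q_T+\sqrt{\Gamma^q_T}\;\xi,
\end{equation}
where $\xi$ is standard normal and independent of $\Fc_T$ and of the signals. If $[L]^{\mathrm c}=0$, the limit is $X_T^{\mathrm{sgn}}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Choose elementary processes $q^n=\sum_kq_k^n\one_{(t_k,t_{k+1}]}$ in $\Qc$ converging to $q$ in $\mm$-measure. Refining the grids, we may assume that their mesh tends to zero. Put $\Delta_kL=L_{t_{k+1}}-L_{t_k}$ and
\[
\Pi^{n,\beta}=\prod_k\sum_jq_k^{n,j}e^{\beta a_j\cdot\Delta_kL}.
\]
This is the terminal value of a portfolio that is rebalanced only at the dates $t_k$. Its weights at $t\in(t_k,t_{k+1}]$ are $\Lambda_\beta(q^n_k,L_{t-}-L_{t_k})$. They differ from $q^n_t$ by $O(|L_{t-}-L_{t_k}|)$, which tends to zero for every $(\omega,t)$ because $t_k<t$. By Lemma \ref{lem:Phi}(iii),
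\begin{equation}\label{eq:euler}
\Pi^{n,\beta}\to\Phi^{q,\beta}_T\quad\text{in probability, for every }\beta\in\R .
\end{equation}

Let the $M_k$ be independent given $\Fc_T$, with laws $\Lambda(q^n_k,\Delta_kL)$ under $\bP$ and $q^n_k$ under $\Q$. Set $\pi^n=\sum_ka_{M_k}\one_{(t_k,t_{k+1}]}$. By Lemma \ref{lem:null},
\[
\ell^n=\log\frac{d\bP}{d\Q}=\frac1cX_T^{\pi^n}-\log\Pi^{n,1/c}
\]
is a length of the filtration generated by $\F$ and the recommendations. The net wealth is $c\log\Pi^{n,1/c}$, which proves (i) and (ii).

By conditional independence and \eqref{eq:euler}, for every $\theta\in\R$,
\[
\bE\big[e^{\theta X_T^{\pi^n}}\,\big|\,\Fc_T\big]=\frac{\Pi^{n,\theta+1/c}}{\Pi^{n,1/c}}\longrightarrow\frac{\Phi_T^{q,\theta+1/c}}{\Phi_T^{q,1/c}}\quad\text{in probability.}
\]
By \eqref{eq:log}, the logarithm of the limit is
\[
\theta X_T^{\bar a(q)}+\Big(\frac\theta c+\frac{\theta^2}2\Big)\Gamma^q_T+\sum_{s\le T}(g_{\theta+1/c}-g_{1/c})(q_s,\Delta L_s).
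\]
The term indexed by $s$ is the conditional log-Laplace transform of the corresponding summand in \eqref{eq:sgn}. The series converges absolutely for every $\theta$, so the exponentials of the partial sums in \eqref{eq:sgn} are conditionally uniformly integrable. The last display is thus the conditional log-Laplace transform of \eqref{eq:limit}. Every subsequence has a further subsequence along which the transforms converge a.s. at all rational $\theta$, hence at all $\theta$ by convexity. The continuity theorem for Laplace transforms gives (iii).
\end{proof}

\subsection{Every optimal investor follows the logit rule}

Theorems \ref{thm:main} and \ref{thm:signal} show that the same net wealth arises from very different timings of the information. The behavior at the jumps is nevertheless determined.

\begin{Theorem}\label{thm:converse}
Consider the one-asset case with an arbitrary semimartingale $L$, a bounded $F$ and $u(x)=-e^{-\lambda x}$, $\lambda>0$. Let $q^*$ be a maximizer in \eqref{eq:main} and let $(\GG,\ell,\pi)$ be any optimal purchase. Let $\PP^*$ be the probability whose density with respect to $\bP$ is proportional to $\exp(-\lambda(\Xi_T^{q^*}-F))$.
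\begin{enumerate}
\item[(i)] The net wealth is $\Fc_T$-measurable and unique: $X^\pi_T-c\ell=\Xi^{q^*}_T$ a.s.
\item[(ii)] Let $\tau$ be an $\F$-stopping time with values in $(0,T]\cup\{\infty\}$ such that $\Delta L_\tau\ne0$ on $\{\tau\le T\}$. On this event, $\pi_\tau\in\{-\pl,\pu\}$ a.s. and
\[
\PP^*\big(\pi_\tau=a_j\,\big|\,\Fc_\tau\big)=\Lambda^j(q^*_\tau,\Delta L_\tau),\qquad j=1,2.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
The value is finite, since $(\F,0,0)$ is a purchase. Write $\Phi^*=\Phi_T^{q^*}$.

\emph{Step 1: two properties of $q^*$.} Let $q$ be another maximizer. As $u$ is strictly concave and strictly increasing, and $\Xi_T$ is concave, we have $\Xi_T^q=\Xi_T^{q^*}=\Xi_T^{(q+q^*)/2}$. Each term of \eqref{eq:log} is concave in $q$, and $g_{1/c}(\cdot,x)$ is strictly concave on $\Sx$ for $x\ne0$. Hence
\begin{equation}\label{eq:unique}
\Phi_T^q=\Phi^*\qquad\text{and}\qquad q_\tau=q^*_\tau\ \text{ on }\{\tau\le T\}.
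\end{equation}
Now let $q\in\Qc$ be arbitrary and put $y=\Phi^q_T/\Phi^*$. By Lemma \ref{lem:Phi}(ii) and the optimality of $q^*$,
\[
\E^*\Big[\frac{1-(1+\eps(y-1))^{-\lambda c}}{\eps}\Big]\le0,\qquad0<\eps\le\tfrac12 .
\]
The integrand is bounded below uniformly in $\eps$ and tends to $\lambda c(y-1)$. By Fatou's lemma,
\begin{equation}\label{eq:foc}
\E^*\big[\Phi^q_T/\Phi^*\big]\le1,\qquad q\in\Qc .
\end{equation}

\emph{Step 2: equality in the upper bound.} Write $\pi=\bar a(r)$, and let $q$ be any process satisfying \eqref{eq:upper}. Since the purchase is optimal, $q$ is a maximizer and both inequalities in \eqref{eq:chain} are equalities. The first equality gives $X^\pi_T=c\log\Phi^r_T$. By \eqref{eq:log}, $g_{1/c}(r_\tau,\Delta L_\tau)=0$ on $\{\tau\le T\}$, so $r_\tau$ is a vertex there. The second equality, with the strict concavity and monotonicity of $y\mapsto-y^{-\lambda c}$, gives $e^{-\ell}\Phi^r_T=\Phi^q_T=\Phi^*$. This proves (i) and the first claim of (ii).

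\emph{Step 3: perturbation of one jump.} Fix $\theta\in\R$ and $B\in\Fc_\tau$ with $B\subset\{\tau\le T\}$. Consider the market $\hat L=L+c\theta\one_B\one_{[\tau,T]}$, with portfolio values $\hat\Phi$. By \eqref{eq:log}, for any weights $h$,
\[
\hat\Phi^h_T=\Phi^h_T\Big(\one_{B^c}+\one_B\sum_j\Lambda^j(h_\tau,\Delta L_\tau)e^{\theta a_j}\Big).
\]
For $h=r$ the sum equals $e^{\theta\pi_\tau}$. Let $(q,\hat q)$ be given by the last part of Proposition \ref{prop:upper}. By Step 2 and \eqref{eq:unique}, $\hat q_\tau=q_\tau=q^*_\tau$ on $B$. For $h=\hat q$ the sum therefore equals
\[
\mu(\theta):=\sum_j\Lambda^j(q^*_\tau,\Delta L_\tau)e^{\theta a_j}.
\]
Inequality \eqref{eq:upper} in the market $\hat L$ now reads
\[
\bE\Big[\one_{B^c}+\one_B\frac{e^{\theta\pi_\tau}}{\mu(\theta)}\,\Big|\,\Fc_T\Big]\le\frac{\Phi_T^{\hat q}}{\Phi^*}.
\]
The density of $\PP^*$ is $\Fc_T$-measurable, so \eqref{eq:foc} gives $\E^*[\one_Be^{\theta\pi_\tau}/\mu(\theta)]\le\PP^*(B)$. This holds for all $\theta$, with equality at $\theta=0$. Differentiating at $0$, we obtain $\E^*[\one_B(\pi_\tau-\mu'(0))]=0$. Thus $\E^*[\pi_\tau\,|\,\Fc_\tau]=\mu'(0)$ on $\{\tau\le T\}$. A law on two points is determined by its mean, which completes the proof.
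\end{proof}

\section{Optimality and BSDEs with jumps}\label{sec:bsde}

In Sections \ref{sec:bsde} to \ref{sec:example} we work in the one-asset case, with $u(x)=-e^{-\lambda x}$ and $F$ bounded, in the following \emph{Brownian--Poisson model}. The filtration $\F$ is generated by a Brownian motion $W$ and an independent Poisson measure $N$ with compensator $dt\otimes\nu(de)$, where $\nu$ is a L\'evy measure on $\R$. With $\tilde N$ the compensated measure,
\[
L_t=\kappa t+\sigma W_t+\int_0^t\!\!\int_\R\eta(e)\,\tilde N(ds,de),
\]
where $\kappa\in\R$, $\sigma\ge0$, and $\eta$ is bounded and belongs to $L^2(\nu)$. This contains the market of \cite{ADK}, where in addition $\sigma>0$ and $\eta\in L^1(\nu)$.

We parametrize $q$ by the position $p=\bar a(q)\in C$ and write $\Xi^p$ for $\Xi^q$. Define
\begin{align*}
\psi(p,x)&=c\log\Big(\frac{p+\pl}De^{\pu x/c}+\frac{\pu-p}De^{-\pl x/c}\Big),\\
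b(p)&=p\kappa+\frac{\sigma^2}{2c}(\pu-p)(p+\pl)+\int_\R\big(\psi(p,\eta)-p\eta\big)\,d\nu .
\end{align*}
We have $|\psi(p,x)|\le D|x|$, and $0\le\psi(p,x)-px\le D^2x^2/(8c)$ by Jensen's inequality and Hoeffding's lemma. Hence $b$ is finite and continuous. Formula \eqref{eq:log} becomes
\begin{equation}\label{eq:Xi}
d\Xi^p_t=b(p_t)\,dt+\sigma p_t\,dW_t+\int_\R\psi(p_t,\eta(e))\,\tilde N(dt,de).
\end{equation}
Let $h_\lambda(x)=(e^{\lambda x}-1-\lambda x)/\lambda$. For $z\in\R$ and bounded $\varphi\in L^2(\nu)$, set
\begin{equation}\label{eq:driver}
f(z,\varphi)=\min_{p\in C}\Big\{\frac\lambda2(z-\sigma p)^2-b(p)+\int_\R h_\lambda\big(\varphi-\psi(p,\eta)\big)\,d\nu\Big\}.
\end{equation}
A solution of the BSDE
\begin{equation}\label{eq:bsde}
Y_t=F+\int_t^Tf(Z_s,U_s)\,ds-\int_t^TZ_s\,dW_s-\int_t^T\!\!\int_\R U_s(e)\,\tilde N(ds,de)
\end{equation}
is a triple in which $Y$ is bounded, adapted and c\`adl\`ag, $Z$ is predictable and in $L^2(d\PP\,dt)$, and $U$ is predictable, bounded and in $L^2(d\PP\,dt\,d\nu)$. We use the martingale optimality principle of \cite{HIM}, after an exponential change of variable that makes the driver Lipschitz, as in \cite{LQ}.

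\begin{Theorem}\label{thm:bsde}
In the Brownian--Poisson model with $F$ bounded, \eqref{eq:bsde} has a unique solution, and $V(c)=-e^{\lambda Y_0}$. A maximizer in \eqref{eq:main} is obtained by taking for $p^*_t$ the smallest minimizer in \eqref{eq:driver} at $(Z_t,U_t)$. The expected utilities of the corresponding purchases in Theorem \ref{thm:signal} converge to $V(c)$.
\end{Theorem}

\begin{proof}
For a predictable $C$-valued $p$, let $\mathcal R^p=e^{-\lambda\Xi^p}$. By \eqref{eq:Xi},
\[
\frac{d\mathcal R^p_t}{\mathcal R^p_{t-}}=k(p_t)\,dt-\lambda\sigma p_t\,dW_t+\int_\R\big(e^{-\lambda\psi(p_t,\eta(e))}-1\big)\tilde N(dt,de),
\]
where $k(p)=-\lambda b(p)+\frac12\lambda^2\sigma^2p^2+\lambda\int h_\lambda(-\psi(p,\eta))\,d\nu$. The function $k$ is bounded, and the jump coefficient is bounded by a multiple of $|\eta|$. Hence $\mathcal R^p\exp(-\int k(p)\,dt)$ is a martingale, and
\begin{equation}\label{eq:L2}
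\sup_p\E\Big[\sup_{t\le T}(\mathcal R^p_t)^2\Big]<\infty .
\end{equation}
The same argument bounds every exponential moment of $X^p_T$, uniformly in $p$.

Define
\[
G_p(y,z,\varphi)=k(p)y-\lambda\sigma pz+\int_\R\big(e^{-\lambda\psi(p,\eta)}-1\big)\varphi\,d\nu,\qquad G=\min_{p\in C}G_p .
\]
The driver $G$ is Lipschitz on $\R\times\R\times L^2(\nu)$. By \cite[Theorem 2.1]{BBP}, the BSDE with driver $G$ and terminal value $e^{\lambda F}$ has a unique solution $(\tilde Y,\tilde Z,\tilde U)$ with $\sup_t|\tilde Y_t|$, $\tilde Z$ and $\tilde U$ square integrable. By the product rule, $\mathcal R^p\tilde Y$ is the sum of a local martingale and of the nondecreasing process
\[
\int_0^\cdot\mathcal R^p_{t-}\,(G_{p_t}-G)(\tilde Y_{t-},\tilde Z_t,\tilde U_t)\,dt .
\]
By \eqref{eq:L2}, $\mathcal R^p\tilde Y$ is dominated by an integrable variable. It is thus a submartingale for every $p$. It is a martingale for the smallest minimizer $p^*$, which is predictable because $G_p$ is continuous in $p$. Therefore
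\[
\tilde Y_0=\min_p\E\big[e^{-\lambda(\Xi^p_T-F)}\big],\qquad\tilde Y_t=\E\big[e^{\lambda F}\mathcal R_T^{p^*}/\mathcal R_t^{p^*}\,\big|\,\Fc_t\big].
\]
The first identity and Theorem \ref{thm:main} give $V(c)=-\tilde Y_0$. The second shows that $\tilde Y$ stays in a compact subset of $(0,\infty)$. The same is true a.e. of $\tilde Y_-+\tilde U(e)$, which is the value of $\tilde Y$ after a jump with mark $e$. We may therefore set
\[
Y=\frac1\lambda\log\tilde Y,\qquad Z=\frac{\tilde Z}{\lambda\tilde Y_-},\qquad U=\frac1\lambda\log\Big(1+\frac{\tilde U}{\tilde Y_-}\Big),
\]
and this triple has the required integrability. By It\^o's formula it solves a BSDE with terminal value $F$ and driver
\[
\min_{p\in C}\Big\{\frac1\lambda G_p\big(1,\lambda z,e^{\lambda\varphi}-1\big)+\frac\lambda2z^2+\int_\R h_\lambda(\varphi)\,d\nu\Big\}.
\]
For each $p$, the expression in braces equals the one in \eqref{eq:driver}, because
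\[
h_\lambda(x)+h_\lambda(x')+\lambda^{-1}(e^{\lambda x}-1)(e^{\lambda x'}-1)=h_\lambda(x+x').
\]
Conversely, the inverse change of variable maps any solution of \eqref{eq:bsde} to a square integrable solution of the Lipschitz equation. This proves uniqueness. The last assertion follows from Theorem \ref{thm:signal}(ii) and the uniform integrability given by \eqref{eq:L2}.
\end{proof}

We write $\CE(X)=-\lambda^{-1}\log\E[e^{-\lambda X}]$ for the certainty equivalent, and $w(c)=-Y_0$ for its optimal value. If $F=0$, the solution has $Z=0$ and $U=0$. Then $w(c)=Tv(c)$, where $v(c)=-f(0,0)$, that is
\begin{equation}\label{eq:v}
v(c)=\max_{p\in C}\Big\{p\kappa-\frac\lambda2\sigma^2p^2+\frac{\sigma^2}{2c}(\pu-p)(p+\pl)+\int_\R\Big(\frac{1-e^{-\lambda\psi(p,\eta)}}\lambda-p\eta\Big)d\nu\Big\}.
\end{equation}
By monotonicity in $F$ and the bounds on $\psi$,
\begin{equation}\label{eq:bounds}
|w(c)-Tv(c)|\le\|F\|_\infty,\qquad0\le v(c)\le D|\kappa|+\frac{D^2}{8c}\Big(\sigma^2+\int_\R\eta^2d\nu\Big).
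\end{equation}

\section{The value of finite messages}\label{sec:finite}

\subsection{Binary prefix codes}

We first replace the real number of Proposition \ref{prop:pure} by an integer.

\begin{Lemma}\label{lem:book}
For every $c>0$ there are finitely many $\F$-predictable $C$-valued strategies $\pi^1,\dots,\pi^{\bar m}$ such that
\[
\CE\Big(\max_{m\le\bar m}\big(X_T^{\pi^m}-c\log m\big)-F\Big)\ge w(c)-c\log(3+\lambda c).
\]
\end{Lemma}

\begin{proof}
Apply Proposition \ref{prop:pure} to a maximizer $q^*$, and put $\zeta(\theta)=\exp(X_T^{\pi(\theta)}/c)/\Phi^{q^*}_T$, so that $\int_0^1\zeta\,d\theta=1$. Let $\theta_1,\theta_2,\dots$ be uniform variables, independent of each other and of $\Fc_T$. With $S=\sup_m\zeta(\theta_m)/m$, we have
\[
\sup_m\big(X_T^{\pi(\theta_m)}-c\log m\big)=\Xi_T^{q^*}+c\log S .
\]
Since $\sum_{m\ge1}\one_{\{x>m\}}\ge x-1$, for $y>0$ we have
\[
\PP(1/S\ge y\,|\,\Fc_T)=\prod_{m\ge1}\big(1-\Leb(y\zeta>m)\big)\le\exp\Big(-\sum_{m\ge1}\Leb(y\zeta>m)\Big)\le e^{1-y}.
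\]
Given $\Fc_T$, the variable $1/S$ is thus stochastically dominated by one plus a standard exponential variable. The $L^k$ norm of the latter is at most $1+k$ for integers $k\ge1$. Taking $k=\lceil\lambda c\rceil$ gives $\E[S^{-\lambda c}\,|\,\Fc_T]\le(2+\lambda c)^{\lambda c}$. By Fubini's theorem, some deterministic sequence $(\theta_m)$ satisfies
\[
\CE\Big(\sup_m\big(X_T^{\pi(\theta_m)}-c\log m\big)-F\Big)\ge w(c)-c\log(2+\lambda c).
\]
As $\exp(-\lambda X_T^{\pi(\theta_1)})$ is integrable, dominated convergence allows us to truncate the sequence at an arbitrarily small loss.
\end{proof}

Let $w_{\mathrm{code}}(c)$ be the supremum of the certainty equivalents when the investor receives one word of a binary prefix code at time zero and pays $c\log2$ per digit.

\begin{Theorem}\label{thm:code}
In the Brownian--Poisson model with exponential utility and $F$ bounded,
\[
0\le w(c)-w_{\mathrm{code}}(c)=O\big(c\log(1/c)\big)\qquad\text{as }c\to0 .
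\]
\end{Theorem}

\begin{proof}
The first inequality follows from Lemma \ref{lem:null}. Put $\eps=c^3$ and $c'=(1+\eps)c$. Since $\sum_mm^{-1-\eps}\le1+1/\eps$, Kraft's theorem gives a binary prefix code in which the word $m$ has length at most $(1+\eps)\log m+\log(2+2/\eps)$. We apply Lemma \ref{lem:book} at the price $c'$ and send the maximizing index. This gives
\[
w_{\mathrm{code}}(c)\ge w(c')-c'\log(3+\lambda c')-c\log(2+2/\eps).
\]
It remains to show that $w(c)-w(c')\le O(c)$.

Write $\psi(p,x)=\chi(\beta)/\beta$ with $\beta=1/c$. Here $\chi$ is the log-Laplace transform of a variable with range $D|x|$, so $\chi''\le D^2x^2/4$. Hence
\[
\frac{d}{d\beta}\frac{\chi(\beta)}\beta=\frac1{\beta^2}\int_0^\beta s\chi''(s)\,ds\le\frac{D^2x^2}8 .
\]
Also $\Gamma^q_T\le D^2[L]_T^{\mathrm c}/4$ and $1/c-1/c'\le c^2$. By \eqref{eq:log}, raising the price from $c$ to $c'$ lowers $\Xi^p_T$ by at most $\delta[L]_T$, where $\delta=D^2c^2/8$. Let $p^*$ be optimal at the price $c$, and let $\PP^*$ be as in Theorem \ref{thm:converse}. For $\lambda\delta\le1$, Jensen's inequality gives
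\[
w(c)-w(c')\le\lambda^{-1}\log\E^*\big[e^{\lambda\delta[L]_T}\big]\le\delta\log\E^*\big[e^{[L]_T}\big].
\]
Since $\Xi^{p^*}_T\ge X^{p^*}_T$,
\[
\E^*\big[e^{[L]_T}\big]\le e^{\lambda w(c)}\,\E\big[e^{-\lambda(X_T^{p^*}-F)+[L]_T}\big].
\]
The last expectation is bounded uniformly in $c$ by the Cauchy--Schwarz inequality, as $[L]$ is a L\'evy process with bounded jumps. By \eqref{eq:bounds}, $w(c)=O(1/c)$, and the claim follows.
\end{proof}

\subsection{A given number of bits per unit of time}

We now remove the price. Let $F=0$ and $R>0$. The investor receives for free, at time zero, a message with at most $e^{RT}$ possible values, whose joint law with $\Fc_T$ is arbitrary. Let $\mathcal W(T,R)$ be the supremum of $\CE(X^\pi_T)$ over all such messages and all $C$-valued strategies that are predictable in the enlarged filtration.

\begin{Theorem}\label{thm:rate}
In the Brownian--Poisson model with exponential utility and $F=0$, for every $R>0$,
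\[
\lim_{T\to\infty}\frac{\mathcal W(T,R)}T=\inf_{c>0}\{v(c)+cR\},
\]
with $v$ given by \eqref{eq:v}. The right-hand side is an upper bound for $\mathcal W(T,R)/T$ at every horizon.
\end{Theorem}

\begin{proof}
Denote the infimum by $\bar v\ge0$. The constant $RT$ is a length of each admissible enlargement. Hence $\mathcal W(T,R)-cRT\le Tv(c)$ for all $c$, which is the upper bound.

For the lower bound we must respect the budget on every path. We do so by choosing the price, and with it the code, as a function of the path.

\emph{Step 1: block codes.} Fix $\eps\in(0,1/2)$, put $c_j=j\eps$, and choose an integer $I\ge1$ with $c_IR\ge\bar v$. Choose $T_0$ so large that
\begin{equation}\label{eq:T0}
c_I\log(3+\lambda c_I)\le\eps T_0,\qquad\log(1+1/\eps)<\eps^2RT_0 .
\end{equation}
For $j\le I$, code $j$ consists of the strategies of Lemma \ref{lem:book} for the price $c_j$ and the horizon $T_0$. Code $I+1$ consists of the zero strategy alone. Put $v_j=v(c_j)$ for $j\le I$ and $v_{I+1}=0$. For each code, let $M$ be the smallest maximizing index and $X$ the gain of the corresponding strategy. For all $j\le I+1$,
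\begin{equation}\label{eq:block}
\E\big[e^{-\lambda(X-c_j\log M)}\big]\le e^{-\lambda T_0(v_j-\eps)},\qquad v_j\ge0,\qquad v_j+c_jR\ge\bar v .
\end{equation}
The codes are finite, so $\log M$ is bounded by a constant $\bar l$.

\emph{Step 2: the message.} Divide $[0,nT_0]$ into $n=\lfloor T/T_0\rfloor$ blocks, and do not trade afterwards. On each block, a code is applied to the increments of $W$ and $N$ over that block. We define schedules $s=0,\dots,nI$. If $s=(j-1)n+i$ with $0\le i<n$, schedule $s$ uses code $j+1$ on the first $i$ blocks and code $j$ on the others. Let $j(k)$ and $M_k$ be its code and its index on block $k$, let $X_s$ be its total gain, and put
\[
l_s=\sum_k\log M_k,\qquad X^{\mathrm{net}}_s=X_s-\sum_kc_{j(k)}\log M_k .
\]
Consecutive schedules differ on one block. Thus $|l_s-l_{s-1}|\le\bar l$, and $l_{nI}=0$.

Let $B=(1-\eps)nT_0R$, and let $S$ be the first schedule with $l_S\le B$. The message consists of $S$ and of the indices of that schedule. The number of integer sequences with $\sum_k\log m_k\le B$ is at most $e^{(1+\eps)B}(\sum_mm^{-1-\eps})^n$. The message therefore takes at most
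\[
(nI+1)\,e^{(1-\eps^2)nT_0R}\,(1+1/\eps)^n
\]
values. By \eqref{eq:T0}, this is less than $e^{RT}$ for large $n$.

\emph{Step 3: the gain.} For large $n$ we have $B':=(1-2\eps)nT_0R\le B-\bar l$. On $\{S=s\}$, with $s=(j-1)n+i$,
\[
X_s\ge X^{\mathrm{net}}_s+c_jl_s\ge X^{\mathrm{net}}_s+(c_j-\eps)B' .
\]
Indeed, $c_j-\eps=0$ if $s=0$, and $l_s\ge l_{s-1}-\bar l>B'$ if $s\ge1$. Since $c_j\ge c_{j(k)}-\eps$, \eqref{eq:block} gives, for each block,
\[
v_{j(k)}-\eps+(c_j-\eps)(1-2\eps)R\ge(1-2\eps)\bar v-\eps-2\eps R=:\bar v_\eps .
\]
For a fixed schedule the blocks are independent. Therefore
\[
\E\big[e^{-\lambda X_S}\big]\le\sum_{s=0}^{nI}e^{-\lambda(c_j-\eps)B'}\,\E\big[e^{-\lambda X^{\mathrm{net}}_s}\big]\le(nI+1)\,e^{-\lambda nT_0\bar v_\eps}.
\]
Hence $\liminf_T\mathcal W(T,R)/T\ge\bar v_\eps$, and we let $\eps\to0$.
\end{proof}

\section{Illustration}\label{sec:example}

\paragraph{Small jumps or large jumps.}
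When $p^*_t$ is interior to $C$, the optimal signal at a jump with mark $e$ recommends $\pu$ rather than $-\pl$ with log-odds
\[
\log\frac{p^*_t+\pl}{\pu-p^*_t}+\frac{D\,\eta(e)}c .
\]
Equivalently, the investor learns whether the jump, plus $c/D$ times a standard logistic noise, exceeds a public threshold. The signals of \cite{ADK} reveal some jumps exactly and hide the others. The optimal signal instead gives a binary recommendation on every jump, and the weight of the jump in this recommendation is proportional to its size. Risk aversion, the liability and the L\'evy measure affect only the threshold. If $p^*_t$ is an endpoint of $C$, the signal is constant.

\paragraph{Cheap information.}
Suppose that the image of $\nu$ under $\eta$ is symmetric. Then $b(p)-p\kappa$ is concave and symmetric about the midpoint of $C$, where it is therefore maximal. The other terms in $f(0,0)$ are bounded uniformly in $p$ and $c$, because $|\psi(p,\eta)|\le D|\eta|$. With \eqref{eq:bounds}, this gives, uniformly in $c>0$,
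\[
w(c)=T\Big(\frac{\sigma^2D^2}{8c}+\mathcal J(c)\Big)+O(1),\qquad\mathcal J(c)=\int_\R c\log\cosh\Big(\frac{D\eta}{2c}\Big)d\nu .
\]
In the example of \cite{ADK}, $\nu(de)=\rho|e|^{-\alpha}de$ and $\eta$ is the identity truncated at symmetric levels. The range $\alpha\in(1,2)$ considered there can now be extended to $(1,3)$. Dominated convergence for $\alpha<2$, and the substitution $y=De/(2c)$ for $\alpha\ge2$, give as $c\to0$
\[
\mathcal J(c)\sim
\begin{cases}
\dfrac D2\displaystyle\int_\R|\eta|\,d\nu,&1<\alpha<2,\\[3mm]
\rho D\log(1/c),&\alpha=2,\\[1mm]
2\rho\Big(\dfrac D2\Big)^{\alpha-1}c^{2-\alpha}\displaystyle\int_0^\infty\frac{\log\cosh y}{y^\alpha}\,dy,&2<\alpha<3.
\end{cases}
\]
In this family, the contribution of the jumps stays bounded as information becomes free exactly when they have finite variation. If $\sigma>0$, the Brownian contribution dominates for every $\alpha$.

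\paragraph{A Brownian market.}
If $\nu=0$, $\kappa=0$ and $\pl=\pu$, then $v(c)=\sigma^2\pu^2/(2c)$. By Theorem \ref{thm:rate}, $R$ nats per unit of time are worth $\sigma\pu\sqrt{2R}$ per unit of time in the long run, for every risk aversion.

\appendix
\section{Lengths and directed information}

For a message sequence $M$ of an enlargement $\GG$, let
\[
\mathcal I(M)=\sum_kI\big(M_k;\Fc_T\,\big|\,\Fc_{t_k}\vee\sigma(M_0,\dots,M_{k-1})\big),
\]
where $I$ is the conditional mutual information. By the chain rule, this equals the directed information $\sum_kI(M_0,\dots,M_k;\Fc_{t_{k+1}}\,|\,\Fc_{t_k})$ from the messages to the market. We call $\mathcal I(\GG)=\sup_M\mathcal I(M)$ the \emph{directed information} of $\GG$. It plays the role of the information difference of \cite{ADI}.

\begin{Proposition}\label{prop:shannon}
Every length of $\GG$ satisfies $\bE[\ell]\ge\mathcal I(\GG)$. If $\mathcal I(\GG)<\infty$, then $\GG$ has a length with $\bE[\ell]=\mathcal I(\GG)$.
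\end{Proposition}

\begin{proof}
Fix a message sequence $M$, and put $P(m)=\bP(M=m\,|\,\Fc_T)$ and
\[
K^*(m)=\prod_k\bP\big(M_k=m_k\,\big|\,\Fc_{t_k},\,M_0=m_0,\dots,M_{k-1}=m_{k-1}\big),
\]
with a uniform law when the conditioning event is null. Then $K^*$ is a causal kernel and $\mathcal I(M)=\bE\log(P(M)/K^*(M))$. Any causal kernel $K$ is a product of $\Fc_{t_k}$-measurable transition probabilities, so Gibbs' inequality gives $\bE\log K(M)\le\bE\log K^*(M)$.

Let $\ell$ be a length. Since $\bE[e^{-\ell}]\le1$, its negative part is integrable. By \eqref{eq:kraft}, $\bE[e^{-\ell}\,|\,\Fc_T,M]\le K(M)/P(M)$. Jensen's inequality then gives $\bE[\ell]\ge\mathcal I(M)$.

Assume now that $\mathcal I(\GG)<\infty$. Let $\mathcal D(M)$ be the set of variables $\zeta\ge0$ such that $\bE[-\log\zeta]\le\mathcal I(\GG)$ and $\bE[\zeta\one_{\{M=m\}}\,|\,\Fc_T]\le K(m)$ for some causal kernel $K$ and all $m$. This set contains $K^*(M)/P(M)$, is convex, and lies in the unit ball of $L^1$.

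It is also closed in probability. Let $\zeta_n\to\zeta$ a.s., with kernels $K^n$. Suitable convex combinations of $K^n,K^{n+1},\dots$ converge a.s. to a causal kernel, for which Fatou's lemma gives the second condition. The variables $(\log\zeta_n)^+$ are uniformly integrable, so Fatou's lemma gives the first condition as well.

Say that $M'$ refines $M$ if its grid is finer and each $M_k$ is a function of the message that $M'$ sends at $t_k$. The image of a causal kernel under these functions is causal, so $\mathcal D(M')\subset\mathcal D(M)$. Finitely many message sequences have a common refinement. Hence the sets $\mathcal D(M)$ have the finite intersection property.

By \cite[Theorem 3.1]{Zit}, a family of convex subsets of $L^0_+$ that are closed and bounded in probability has a nonempty intersection as soon as it has the finite intersection property. An element $\zeta$ of $\bigcap_M\mathcal D(M)$ is a.s. positive, and $\ell=-\log\zeta$ is the required length.
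\end{proof}

\begin{thebibliography}{99}

\bibitem{ADK} L. Abbas Turki, S. B. Dro and I. Kharroubi. Portfolio exponential utility maximization with jump signals. \emph{arXiv:2604.09109}, 2026.

\bibitem{AIS} J. Amendinger, P. Imkeller and M. Schweizer. Additional logarithmic utility of an insider. \emph{Stochastic Process. Appl.}, 75:263--286, 1998.

\bibitem{ADI} S. Ankirchner, S. Dereich and P. Imkeller. The Shannon information of filtrations and the additional logarithmic utility of insiders. \emph{Ann. Probab.}, 34(2):743--778, 2006.

\bibitem{BK} P. Bank and L. K\"orber. Merton's optimal investment problem with jump signals. \emph{SIAM J. Financial Math.}, 13(4):1302--1325, 2022.

\bibitem{BS} P. Bank and G. Sedrakjan. How much should we care about what others know? Jump signals in optimal investment under relative performance concerns. \emph{arXiv:2503.16039}, 2025.

\bibitem{BBP} G. Barles, R. Buckdahn and E. Pardoux. Backward stochastic differential equations and integral-partial differential equations. \emph{Stochastics Stochastics Rep.}, 60:57--83, 1997.

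\bibitem{CW} S. Campbell and T.-K. L. Wong. A mathematical study of the excess growth rate. \emph{arXiv:2510.25740}, 2025.

\bibitem{DM} C. Dellacherie and P.-A. Meyer. \emph{Probabilities and Potential B}. North-Holland, 1982.

\bibitem{Dro} S. B. Dro. Multi-asset utility maximization with jump signals. \emph{arXiv:2607.28051}, 2026.

\bibitem{EC} E. Erkip and T. M. Cover. The efficiency of investment information. \emph{IEEE Trans. Inform. Theory}, 44(3):1026--1040, 1998.

\bibitem{Fernholz} E. R. Fernholz. \emph{Stochastic Portfolio Theory}. Springer, 2002.

\bibitem{GZ} Z. Gu and J. Zhang. On information controls. \emph{arXiv:2602.07318}, 2026.

\bibitem{Horstein} M. Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inform. Theory}, 9(3):136--143, 1963.

\bibitem{HIM} Y. Hu, P. Imkeller and M. M\"uller. Utility maximization in incomplete markets. \emph{Ann. Appl. Probab.}, 15(3):1691--1712, 2005.

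\bibitem{Jacod} J. Jacod. \emph{Calcul stochastique et probl\`emes de martingales}. Lecture Notes in Mathematics 714, Springer, 1979.

\bibitem{LE} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory}, 64(11):6967--6978, 2018.

\bibitem{LQ} T. Lim and M.-C. Quenez. Exponential utility maximization in an incomplete market with defaults. \emph{Electron. J. Probab.}, 16:1434--1464, 2011.

\bibitem{MM} F. Mat\v{e}jka and A. McKay. Rational inattention to discrete choices: a new foundation for the multinomial logit model. \emph{Amer. Econ. Rev.}, 105(1):272--298, 2015.

\bibitem{MAS} M. M\"uller-Itten, R. Armenter and Z. Stangebye. Rational inattention via ignorance equivalence. Working paper, Federal Reserve Bank of Philadelphia, 2021.

\bibitem{PKW} H. H. Permuter, Y.-H. Kim and T. Weissman. Interpretations of directed information in portfolio theory, data compression, and hypothesis testing. \emph{IEEE Trans. Inform. Theory}, 57(6):3248--3259, 2011.

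\bibitem{PK} I. Pikovsky and I. Karatzas. Anticipative portfolio optimization. \emph{Adv. in Appl. Probab.}, 28(4):1095--1122, 1996.

\bibitem{RSS} A. Robson, L. Samuelson and J. Steiner. Decision theory and stochastic growth. \emph{Amer. Econ. Rev.: Insights}, 5(3):357--376, 2023.

\bibitem{SF} O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. \emph{IEEE Trans. Inform. Theory}, 57(3):1186--1222, 2011.

\bibitem{Sims} C. A. Sims. Implications of rational inattention. \emph{J. Monetary Econ.}, 50(3):665--690, 2003.

\bibitem{Singer} Y. Singer. Switching portfolios. In \emph{Uncertainty in Artificial Intelligence}, 1998. arXiv:1301.7413.

\bibitem{SSM} J. Steiner, C. Stewart and F. Mat\v{e}jka. Rational inattention dynamics: inertia and delay in decision-making. \emph{Econometrica}, 85(2):521--553, 2017.

\bibitem{VX} S. Viswanathan and H. Xing. Flexible information acquisition in the Kyle model. \emph{arXiv:2603.21842}, 2026.

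\bibitem{WM} T. Weissman and N. Merhav. On competitive prediction and its relation to rate-distortion theory. \emph{IEEE Trans. Inform. Theory}, 49(12):3185--3194, 2003.

\bibitem{Zit} G. \v{Z}itkovi\'c. Convex compactness and its applications. \emph{Math. Financ. Econ.}, 3(1):1--12, 2010.

\end{thebibliography}

\end{document}
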